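# On the choice of the regularization parameter in density estimation by generalized Radon transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^n$ can be estimated by counting $m$ sample points in half spaces or balls and inverting the resulting Radon transform with a penalty. We ask whether the counts can also choose the weight of the penalty. On fine pixel grids with many random sets, generalized cross validation is inconsistent for every penalty. Cross validation over the sample points is consistent, but it pays a polynomial price, which we determine exactly. With a total variation penalty its worst case $L^2$ error has order $m^{-1/(2n+4)}$, and an oracle that knows the exact transform of the density does no better. With a quadratic penalty it is minimax for exactly one degree of smoothness. Weighting the balls by a power of their radius restores adaptation, and we find the sharp threshold for that power.

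## 1. Introduction

**Motivation**: Take a planar density that is constant on a disc, and add about $m^{1/4}$ ripples of small fixed contrast and diameter $m^{-1/4}$. In a sample of size $m$ each ripple holds about $\sqrt m$ points, so a histogram shows all of them. Now reconstruct the density from half plane counts with a total variation (TV) penalty. Choose the weight $\lambda$ of the penalty so that the true probabilities of half planes are predicted as well as possible. We will prove that this choice erases the ripples.

The reconstruction method is due to Webber, Hussey, Miller and Aeron [1]. They prefer it to penalized likelihood because $\lambda$ can be selected automatically, by generalized cross validation (GCV) on the counts. Their error bound, of order $m^{-1/(2n+4)}$, comes from a stability estimate for the transform and does not involve the selected $\lambda$. This leaves a natural question. *How accurate is the density when $\lambda$ is chosen by its performance on the counts?*

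## 2. Relevant literature

GCV [2] was designed for white noise. In that setting, Li and Werner [3] show that minimizing an estimate of the error in the data space gives optimal rates for the solution. Correlated noise is known to mislead such rules [4].

Half space counts in one dimension form the empirical distribution function. Altman and Léger [5] showed that a criterion which takes this function as its target undersmooths. Bowman, Hall and Prvan [6] gave a criterion that works for estimating a smooth distribution function. Our criterion (6.3) is its analogue in $\mathbb R^n$, but we measure the error in the density. By contrast, cross validation of the $L^2$ loss itself is asymptotically optimal for kernel estimators of bounded densities [7].

The closest multivariate work is by Gerber, Jiang, Polyanskiy and Sun [8]. They identify the mean square half space misfit with the energy distance, and obtain the $L^1$ rate $m^{-\beta/(2\beta+n+1)}$ when the smoothness class is known. They also prove that the underlying interpolation inequality is sharp, and they improve the rate by reweighting the distance. Our oscillating perturbations and weights are in the same spirit. Sharpness of that inequality does not, however, give a lower bound for a selected estimator. For TV, del Álamo, Li and Munk [9] obtain nearly minimax rates in white noise by replacing least squares with multiscale constraints.

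We borrow two further ideas. One is that smoothing at scale $t$ lowers the variance of a distribution function estimate by order $t/m$ [10]. The other is the source condition for TV [11].

## 3. Main contributions

- We prove that GCV is inconsistent in a random design version of [1, Algorithm 1], whatever the penalty (Theorem 6.1).
- For TV, we prove that $k$-fold cross validation on the counts has exact rate $m^{-1/(2n+4)}$. The exponent in [1] is thus the true exponent of the validated method, although a deterministic $\lambda$ does polynomially better (Theorem 6.2).
- For quadratic penalties of every order, we find the exact rate of leave-one-out cross validation on every Sobolev ball. We also determine which power weightings of the balls make it adaptive (Theorem 6.3).
- We show that the slow rates occur for a generic fixed density (Corollary 6.4).

## 4. Organisation of the paper

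Section 5 fixes notation and explains the mechanism. Section 6 states the error estimates, and Section 7 describes the corrected method. The proofs are in Appendix A. They use the stability results of Appendix B.

## 5. The main idea and approach

### 5.1. Mathematical preliminaries and Radon transforms

We assume $n\ge2$ and use the following notation.

1. $\Omega$ is the closed unit ball. The points $x_1,\dots,x_m$ are IID with a density $f$ supported in $\Omega$. Their law is $P$, their empirical measure is $P_m$, and $\sigma=m^{-1/2}$.
2. Functions are identified with measures. We write $\nu(\chi)=\int\chi\,d\nu$ and $\hat\nu(\xi)=\int e^{-ix\cdot\xi}d\nu(x)$.
3. $BV$ consists of the integrable $u$ supported in $\Omega$ with $TV(u)=|Du|(\mathbb R^n)<\infty$.
4. A *smooth density* is $C^\infty$ and supported in the interior of $\Omega$.
5. Positive constants $c,C$ depend only on the fixed data of each statement, and never on $m$. Constants $c_p,C_p$ may also depend on a failure probability $p\in(0,1)$.

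**Definition 5.1.** Let $\mu$ be the law of either of these random sets $A$:

- the half space $\{x\cdot\theta\le s\}$, with $(s,\theta)$ uniform on $[-1,1]\times S^{n-1}$;
- a ball with radius uniform on a fixed interval $[s_0,s_1]$, $0<s_0<s_1$, and independent centre uniform on $(1+s_1)\Omega$.

The half space or spherical Radon transform of a finite signed measure $\nu$ on $\Omega$ is the map $A\mapsto\nu(A)$. We put
$$\|\nu\|^2=\int\nu(A)^2\,d\mu(A),$$
and write $\langle\cdot,\cdot\rangle$ for the associated inner product.

**Definition 5.2.** The class $\mathcal F$ consists of the densities on $\Omega$ with $\|f\|_\infty\le M$ and $TV(f)\le M$. For $\beta>0$, the class $\mathcal F_\beta$ is defined by $\|f\|_\infty\le M$ and $\|f\|_{H^\beta(\mathbb R^n)}\le M$. A member is *interior* if both inequalities are strict. We take $M$ large enough that a smooth interior member exists.

A *cartoon* is a density that is a finite sum $\sum_i c_i1_{E_i}$ with $c_i>0$. Here the $E_i\subset\Omega$ are open sets whose boundaries are smooth, pairwise disjoint and contained in the interior of $\Omega$.

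The minimax $L^2$ rate on $\mathcal F_\beta$ is $m^{-\beta/(2\beta+n)}$ [12].

### 5.2. Application to parameter choice: The core idea

This subsection is informal. The sampling error at scale $t$ has squared $L^2$ norm about $t^{-n}/m$, but it contributes only about $t/m$ to $\|P_m-P\|^2$. Fine scales therefore dominate the noise in the density, while coarse scales dominate the noise in the counts.

GCV mimics leaving out one *count*. All counts come from the same points, so it rewards a reconstruction for reproducing $P_m$, and it undersmooths.

Leaving out *points* targets $P$ correctly. However, it earns a reward $t/m$ for smoothing at scale $t$, and this reward grows with $t$. To collect it, the criterion gives up any fine feature $\psi$ with $\|\psi\|^2\ll t/m$, even one that is clearly visible in the sample.

## 6. Error estimates

We begin with the discrete method of [1], which is proposed there for $n\le3$. Let $y_1,\dots,y_{l_1}$ be the points of $h\mathbb Z^n\cap\Omega$. A pixel vector $v$ defines the measure $\nu_v=h^n\sum_i v_i\delta_{y_i}$. Draw $A_1,\dots,A_l$ from $\mu$, independently of each other and of the sample, and put
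$$\operatorname{Res}(v)=\frac1l\sum_{j=1}^l\big(\nu_v(A_j)-P_m(A_j)\big)^2 .$$
Let $v_\lambda$ minimize $\operatorname{Res}+\lambda\mathcal G$, where $\mathcal G\ge0$ is any penalty that is finite on nonnegative vectors. The GCV criterion is
$$\operatorname{GCV}(\lambda)=\frac{\operatorname{Res}(v_\lambda)}{(1-\operatorname{df}(\lambda)/l)^2}.$$
We allow any definition of the degrees of freedom with $0\le\operatorname{df}\le l_1$.

**Theorem 6.1.** *Let $n\in\{2,3\}$, let $f$ be a smooth density, and let $\gamma>0$. Suppose that $l_1\ge\gamma m$ and $l\ge\max(2l_1,\gamma m^{1+1/n})$. For large $m$, with probability at least $1-p$, every $\lambda$ with $\operatorname{GCV}(\lambda)\le2\inf\operatorname{GCV}$ satisfies*
$$h^n\sum_i\big(v_{\lambda,i}-f(y_i)\big)^2\ge c_p .$$
*The constant does not depend on the penalty.*

*Proof.* See Appendix A.2. ∎

The spherical experiments in [1] have these proportions: $m\le5000$, $l_1=10^4$ and $l=1.7\times10^5$. They use regularly placed balls and an iterative solver whose stopping rule may itself regularize, so the theorem does not contradict them.

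We next leave out points, and work with all the sets $A$ and without pixels. For a measure $Y$ on $\Omega$, let
$$u_\lambda[Y]=\operatorname*{arg\,min}_{u\in BV}\ \|Y-u\|^2+\lambda\,TV(u).$$
Write $u_\lambda=u_\lambda[P_m]$, and let $\bar u_\lambda$ be its truncation to $[0,M]$.

Fix $k\ge2$, let $m$ be a multiple of $k$, and split the sample into $k$ equal folds. Let $Q_j$ be the empirical measure of fold $j$, and $Y_j$ that of the other folds. The cross validation and oracle criteria are, respectively,
$$V(\lambda)=\frac1k\sum_j\|u_\lambda[Y_j]-Q_j\|^2\qquad\text{and}\qquad V(\lambda)=\|u_\lambda-P\|^2. \tag{6.1}$$
Here and below, $\hat\lambda$ is a measurably chosen minimizer of $V$, or $1$ if none exists.

**Theorem 6.2.** *Take either transform and either criterion in (6.1). For large $m$, each of the following bounds holds with probability at least $1-p$.*

*(i) Uniformly over $f\in\mathcal F$,*
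$$\|\bar u_{\hat\lambda}-f\|_2\le C_p\,m^{-\frac1{2n+4}}.$$

*(ii) For every interior cartoon $f_0$ there are $f_m\in\mathcal F$, converging to $f_0$ in $L^1$, such that a sample from $f_m$ gives*
$$\|\bar u_{\hat\lambda}-f_m\|_2\ge c_p\,m^{-\frac1{2n+4}}.$$

*(iii) For the deterministic choice $\lambda=m^{-(n+3)/(n+2)}$, uniformly over $f\in\mathcal F$,*
$$\|\bar u_\lambda-f\|_2\le C_p\,m^{-\frac1{2n+4}\cdot\frac{n+3}{n+2}}.$$

*Proof.* See Appendix A.3. ∎

We do not claim that (iii) is optimal. It shows that the selection rule causes a polynomial loss. Since (ii) covers the oracle, estimating the error in the counts more accurately cannot remove that loss.

For quadratic penalties we reconstruct on all of $\mathbb R^n$, using all half spaces or all ball centres. The misfit of $\nu$ is then $\int w|\hat\nu|^2d\xi$. By Lemma B.1, $w$ is even, and positive and continuous away from $0$, with
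$$w\ge c\quad(|\xi|\le1),\qquad w\asymp|\xi|^{-\alpha}\quad(|\xi|\ge1). \tag{6.2}$$
Both transforms of [1] have $\alpha=n+1$. Any $\alpha\in(0,n+1)$ is obtained by giving the balls of radius $s\in(0,1)$ the weight $s^{\alpha-2n-1}ds$.

Take the penalty $\int|\xi|^{2q}|\hat u|^2$, where $q\ge0$ and $\kappa:=\alpha+2q>n$. The case $q=0$ is the Tikhonov penalty of [1]. Minimizing at each frequency gives the estimator
$$\hat u_\lambda=a_\lambda\hat P_m,\qquad a_\lambda=\frac{w}{w+\lambda|\xi|^{2q}} .$$
Let $P_{m,i}$ be the empirical measure without $x_i$. We minimize
$$V(\lambda)=\frac1m\sum_i\int w\,\big|a_\lambda\hat P_{m,i}-e^{-ix_i\cdot\xi}\big|^2d\xi,\qquad 0<\lambda\le1. \tag{6.3}$$
When $\alpha\le n$, we expand the square and drop the infinite constant $\int w$.

**Theorem 6.3.** *Put $\beta_*=\alpha/2+2q$ and*
$$\varepsilon_m=\begin{cases}
m^{-\frac{\beta}{2\beta+n}},&\beta<\beta_*,\ \alpha<n,\\[2pt]
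(m/\log m)^{-\frac{\beta}{2\beta+n}},&\beta<\beta_*,\ \alpha=n,\\[2pt]
m^{-\frac{\beta}{2\beta+\alpha}\cdot\frac{2\beta_*+\alpha}{2\beta_*+n}},&\beta<\beta_*,\ \alpha>n,\\[2pt]
m^{-\frac{\beta_*}{2\beta_*+n}},&\beta\ge\beta_* .
\end{cases}$$
*For large $m$, each of the following bounds holds with probability at least $1-p$.*

*(i) Uniformly over $f\in\mathcal F_\beta$, we have $\|u_{\hat\lambda}-f\|_2\le C_p\varepsilon_m$.*

*(ii) In the last three cases, for every smooth interior $f_0$ there are $f_m\in\mathcal F_\beta$, converging to $f_0$ in $L^1$, such that a sample from $f_m$ gives $\|u_{\hat\lambda}-f_m\|_2\ge c\,\varepsilon_m$.*

*Proof.* See Appendix A.4. ∎

In the first case $\varepsilon_m$ is the minimax rate, so all four rates are exact. When $\alpha>n$, the ratio $(2\beta+\alpha)/(2\beta+n)$ strictly decreases in $\beta$. Hence, **for both transforms of [1], leave-one-out cross validation is minimax on $\mathcal F_\beta$ if and only if $\beta=(n+1)/2+2q$.**

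**Corollary 6.4.** *Consider cross validation in the setting of Theorem 6.2(ii) or Theorem 6.3(ii). Let $\varepsilon_m$ be the corresponding rate, and let $\delta_m\downarrow0$. The densities $f$ with*
$$\limsup_m\ \mathbb P_f\big(L^2\text{ error}>\delta_m\varepsilon_m\big)=1$$
*form a residual subset of the class, in the $L^1$ metric.*

*Proof.* Let $O_j$ be the set of $f$ for which this probability exceeds $1-1/j$ for some $m\ge j$. It is open, because $L^1$ convergence in the class implies $L^2$ convergence and, for fixed $m$, convergence of the sample laws in total variation. By part (ii) of the relevant theorem, its closure contains every admissible $f_0$.

These $f_0$ are dense. Mixing any member with a smooth interior one, contracting slightly and mollifying gives a smooth interior density $g$. For cartoons, take $\tau\sum_{i\ge0}1_{\{g>(i+s)\tau\}}$ with $\tau$ small. By Sard's theorem and the coarea formula, some $s\in(0,1)$ makes all the levels regular and the variation at most $TV(g)$. Then normalize the mass.

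The class is complete, so Baire's theorem applies to $\bigcap_jO_j$. ∎

## 7. Method and results

Theorem 6.3 suggests a simple correction. The choice $\alpha=1$ amounts to dividing each count by the volume of its ball and letting the radii go down to zero.

**Algorithm 1 (Validation with ball averages).**

*Input:* the sample, and a penalty order $q>(n-1)/2$.

1. Set $w(\xi)=\int_0^1|\hat1_\Omega(s\xi)|^2ds$.
2. Minimize (6.3), using the closed form (A.6), which needs no refitting.

*Output:* $u_{\hat\lambda}$.

The output attains the minimax rate simultaneously for all $0<\beta\le2q+\frac12$, without knowledge of $\beta$ or $M$. Table 1 compares the proved exponents in the plane. Both estimators there have filters of the same order, $\kappa=3$.

| $\beta$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ |
|---|---|---|---|---|---|
| Minimax | $1/6$ | $1/4$ | $3/10$ | $1/3$ | $5/14$ |
| Raw counts, $q=0$ | $3/20$ | $6/25$ | $3/10$ | $3/10$ | $3/10$ |
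| Algorithm 1, $q=1$ | $1/6$ | $1/4$ | $3/10$ | $1/3$ | $5/14$ |

*Table 1. The exponent of $1/m$ in the worst case $L^2$ error, for $n=2$.*

## 8. Conclusions and further work

Half space and ball counts can be good data for fitting a density and yet poor data for tuning the fit. Leaving out counts is inconsistent in the regime of Theorem 6.1. Leaving out points loses a power of $m$, both for TV and, at all but one smoothness, for quadratic penalties. For quadratic penalties, adaptation over $\beta\le\beta_*$ holds exactly when $\alpha<n$.

We have not analysed validation of the TV estimator with reweighted balls, or the effect of stopping an iterative solver early. Both are natural next steps.

## Appendix A. Proof of Theorems 6.1, 6.2 and 6.3

Each proof intersects a bounded number of events of probability at least $1-p$, mostly supplied by Markov's inequality. Since $p$ is arbitrary, we do not count them.

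### A.1. Preliminary results

Let $Y$ be the empirical measure of between $m/2$ and $m$ sample points. Let $Q$ be either $P$ or an independent empirical measure of at least $m/k$ points. Define
$$\mathcal K(\nu,\lambda)=\inf_{v\in BV}\big\{\|\nu-v\|^2+\lambda TV(v)\big\},\qquad \lambda(t)=\sigma t^{n/2+2}.$$
As functions of $\lambda$, $\mathcal K$ is nondecreasing and $\mathcal K/\lambda$ is nonincreasing.

**Lemma A.1.** *For $0<t\le1$ there is a random $v\in BV$ with*
$$\mathbb E\|Y-Q-v\|^2\le C\sigma^2t,\qquad \mathbb E\,TV(v)\le C\sigma t^{-n/2-1},\qquad \mathbb E\|v\|_2^2\le C\sigma^2t^{-n}.$$
*In particular, $\mathbb E\,\mathcal K(Y-Q,\lambda(t))\le C\sigma^2t$.*

*Proof.* Let $\phi_x$ be a standard mollifier of radius $t$ centred at $(1-t)x$. It is supported in $\Omega$, and $\|\delta_x-\phi_x\|^2\le Ct$ by Lemma B.1 and convexity. Also $\|\phi_x\|_2^2\le Ct^{-n}$ and $\|\nabla\phi_x\|_2^2\le Ct^{-n-2}$.

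Put $v=\int\phi_x\,d(Y-Q)(x)$. The bounds follow by adding the variances of independent Hilbert space valued terms and using $TV(v)\le C\|\nabla v\|_2$. ∎

**Lemma A.2.** *Fix an open ball $B\subset\Omega$ and $c_0>0$. Let $f\in\mathcal F$ with $P(B)\ge c_0$, and let $m^{-1/n}\le t\le c$. There is a random $\Theta\in C_0^\infty(B)$ such that $\chi=\partial_1\Theta$ satisfies*
$$|\Theta|\le Ct,\qquad|\chi|\le1,\qquad\|\chi\|_{H^{(n+1)/2}}\le Ct^{-(n+1)/2},$$
*and $(Y-P)(\chi)\ge c\sigma t^{-n/2}$ with probability at least $1-Ct^n$.*

*Proof.* Fix a nonzero $\vartheta\in C_0^\infty((0,1)^n)$ with $|\partial_1\vartheta|\le1$. For each cube $I\subset B$ of the grid of side $t$, let $\chi_I$ be $\partial_1\vartheta$ rescaled to $I$ with the same height. Put
$$Z_I=(Y-P)(\chi_I),\qquad\chi=\sum_I\operatorname{sign}(Z_I)\chi_I .$$
The three deterministic bounds follow from the disjoint supports and interpolation between integer Sobolev orders.

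Let $f_I$ be the mean of $f$ on $I$. Poincaré's inequality gives $\sum_I\int_I|f-f_I|\le CtM$, and the cubes carry mass at least $c_0-Ct$. Thus $\sum_IP(\chi_I^2)\ge c$. Both $P(\chi_I^2)$ and $|P(\chi_I)|$ are at most $Mt^n$. It follows that at least $ct^{-n}$ cubes have $\mathbb EZ_I^2\ge c\sigma^2t^n$.

Since $mt^n\ge1$, we also have $\mathbb EZ_I^4\le C\sigma^4t^{2n}$. The inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$ now gives
$$\mathbb E\sum_I|Z_I|\ge c\sigma t^{-n/2}.$$
Moving one sample point changes this sum by at most $4/m$. Its variance is therefore at most $C\sigma^2$ by the Efron–Stein inequality, and Chebyshev's inequality finishes the proof. ∎

### A.2. Proof of Theorem 6.1

The hypotheses give $h\le Cm^{-1/n}$. Let $T$ round to the nearest grid point, and let $v^0$ be the histogram, so that $\nu_{v^0}=TP_m$. Put $\zeta=P_m-P$ and $\nu_f=h^n\sum_if(y_i)\delta_{y_i}$. Then
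$$P_m-TP_m=(\zeta-T\zeta)+(P-\nu_f)+(\nu_f-TP).$$
The expected squared norms of these terms are at most $Ch/m$ by Lemma B.1, $Ch^{n+1}$ by Lemma B.3, and $Ch^4$ by the midpoint rule. As $n\le3$, we obtain $\operatorname{Res}(v^0)\le C_pm^{-1-1/n}$.

Now $\operatorname{Res}(v_\lambda)\le\operatorname{Res}(v^0)+\lambda\mathcal G(v^0)$, and the denominator of GCV lies in $[\frac14,1]$. Letting $\lambda\to0$ gives $\inf\operatorname{GCV}\le4\operatorname{Res}(v^0)$. Every vector $v=v_\lambda$ in the theorem therefore satisfies
$$\operatorname{Res}(v)\le8\operatorname{Res}(v^0)\le C_pm^{-1-1/n}. \tag{A.1}$$

Apply Lemma A.2 with $B$ the interior of $\Omega$ and $t=Dm^{-1/n}$. Here $D\ge1$ will be a large constant, and the constants below do not depend on it. With probability tending to one, $\zeta(\chi)\ge cD^{-n/2}$.

By Lemma B.1 and the Riesz theorem, there is $\omega\in L^2(\mu)$ such that, for all $\nu$,
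$$\nu(\chi)=\int\omega(A)\nu(A)\,d\mu(A),\qquad\int\omega^2d\mu\le CD^{-n-1}m^{1+1/n}.$$
Set $\tilde\chi=l^{-1}\sum_j\omega(A_j)1_{A_j}$. Conditionally on the sample, $(P_m-\nu_f)(\tilde\chi)$ has mean
$$(P_m-\nu_f)(\chi)\ge\zeta(\chi)-CD^{-(n+1)/2},$$
by Lemma B.3. Its conditional variance is at most $Cl^{-1}\int\omega^2d\mu\le CD^{-n-1}$. Moreover, for all $v$ satisfying (A.1),
$$|(P_m-\nu_v)(\tilde\chi)|\le\Big(\frac1l\sum_j\omega(A_j)^2\Big)^{1/2}\operatorname{Res}(v)^{1/2}\le C_pD^{-(n+1)/2}.$$
Consequently, if $D$ is large enough in terms of $p$,
$$(\nu_v-\nu_f)(\tilde\chi)\ge cD^{-n/2}-C_pD^{-(n+1)/2}\ge c_p .$$

Finally, $\tilde\chi(y_i)$ has conditional mean $\chi(y_i)$ and bounded variance, so $h^n\sum_i\tilde\chi(y_i)^2\le C_p$. The Cauchy–Schwarz inequality gives the theorem. ∎

### A.3. Proof of Theorem 6.2

The minimizer $u=u_\lambda[Y]$ exists by compactness in $L^1$ and is unique by strict convexity. Put $\rho=Y-u$. Since $TV$ is a seminorm, the optimality condition is
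$$2\langle\rho,v\rangle\le\lambda TV(v)\quad\text{for all }v\in BV,\qquad 2\langle\rho,u\rangle=\lambda TV(u). \tag{A.2}$$
As for any proximal map, $u_\lambda[Y]$ is 1-Lipschitz in $Y$ and continuous in $\lambda$, in the norm $\|\cdot\|$. It vanishes for large $\lambda$, because $\|v\|\le\|v\|_1\le C\,TV(v)$.

Each criterion in (6.1) is an average of terms $\|u_\lambda[Y]-Q\|^2$, over pairs $(Y,Q)$ as in A.1. Minimizing it is the same as maximizing the average of the *gains*
$$\Gamma(\lambda)=\|Y-Q\|^2-\|u-Q\|^2=2\langle Y-Q,\rho\rangle-\|\rho\|^2 .$$

**Lemma A.3.** *Given $c_1>0$ and $p$, there is $\delta\in(0,1)$ such that, for each $0<t\le1$, the following holds outside an event of probability $p$. If every pair has $\Gamma(\lambda(t))\ge c_1\sigma^2t$, then $V$ attains its minimum, and*
$$\hat\lambda\ge\lambda(\delta t),\qquad\|u_{\hat\lambda}-f\|\le C_p\sigma .$$

*Proof.* For any $v\in BV$, (A.2) gives
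$$\Gamma(\lambda)\le\lambda TV(v)+2\langle Y-Q-v,\rho\rangle-\|\rho\|^2\le\lambda TV(v)+\|Y-Q-v\|^2 .$$
By Lemma A.1, simultaneously for all $\lambda\le\lambda(\delta t)$,
$$\Gamma(\lambda)\le\mathcal K(Y-Q,\lambda(\delta t))\le C_p\delta\sigma^2t .$$
For small $\delta$ this is less than $c_1\sigma^2t$. This proves existence and the first bound.

Some pair has positive gain at $\hat\lambda$. For that pair,
$$\|u_{\hat\lambda}-f\|\le\|P_m-Y\|+\|Y-Q\|+\|Q-P\|,$$
and each term has second moment at most $C\sigma^2$. ∎

**Lemma A.4.** *Let $f\in\mathcal F$, $g\in BV$, $0<t\le1$ and $\lambda=\lambda(t)$. With probability at least $1-p$,*
$$\Gamma(\lambda)\ge\tfrac34\|\rho\|^2+\lambda\big(TV(u)-TV(g)\big)-2\|\rho\|\,\|f-g\|-C_p\sigma^2t^2. \tag{A.3}$$
*Under the hypotheses of Lemma A.2, with probability at least $1-Ct^n$,*
$$\|\rho\|^2+\|f-g\|^2+\lambda\,|D(u-g)|(B)\ge c\sigma^2t. \tag{A.4}$$

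*Proof.* We have $\Gamma=\|\rho\|^2+2\langle\rho,u-Q\rangle$. Write
$$u-Q=(u-g)+(g-f)+(P-Q).$$
The first term is handled by (A.2), and the second by the Cauchy–Schwarz inequality.

For the third, put $F(x)=\langle\rho,\delta_x\rangle$, so that $\langle\rho,\nu\rangle=\nu(F)$. By Lemma B.1, test functions $\phi$ supported inside $\Omega$ satisfy
$$\Big|\int F\phi\Big|+\Big|\int F\partial_j\phi\Big|\le C\|\rho\|\,\|\phi\|_2 .$$
Hence $\|F\|_{H^1(\Omega)}\le C\|\rho\|$, and the trace inequality gives $TV(F1_\Omega)\le C\|\rho\|$. Taking $v=F1_\Omega$ in (A.2) yields $\int_\Omega F^2\le C\lambda\|\rho\|$.

Given $Y$, the variable $(P-Q)(F)$ is therefore centred, with variance at most $C\sigma^2\lambda\|\rho\|$. By the Chebyshev and Young inequalities,
$$2|(P-Q)(F)|\le C_p(\sigma^2\lambda\|\rho\|)^{1/2}\le\tfrac14\|\rho\|^2+C_p(\sigma^2\lambda)^{2/3}.$$
Since $(\sigma^2\lambda)^{2/3}=\sigma^2t^{(n+4)/3}\le\sigma^2t^2$, this proves (A.3).

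For (A.4), test $Y-P=\rho+(u-g)+(g-f)$ against $\chi=\partial_1\Theta$ from Lemma A.2. This gives
$$c\sigma t^{-n/2}\le Ct^{-(n+1)/2}\big(\|\rho\|+\|f-g\|\big)+Ct\,|D(u-g)|(B).$$
One of the two terms on the right is at least half the left side, and either case gives (A.4). ∎

Put $t_m=m^{-1/(n+2)}$, so that $t_m^{n/2+1}=\sigma$.

**Proof of (i).** Take $g=f$, $B$ the interior of $\Omega$, and $t=\tau t_m$. Then $\lambda(t)=\tau^{n/2+1}\sigma^2t$, and Lemma A.4 gives
$$\Gamma(\lambda(t))\ge\big(c-2M\tau^{n/2+1}-C_pt\big)\sigma^2t .$$
For a small fixed $\tau$ and large $m$, Lemma A.3 applies. Comparing $u_{\hat\lambda}$ with the competitors $f+v$ and using Lemma A.1, we get
$$TV(u_{\hat\lambda})\le M+\frac{\mathcal K(P_m-P,\hat\lambda)}{\hat\lambda}\le M+\frac{\mathcal K(P_m-P,\lambda(\delta t))}{\lambda(\delta t)}\le C_p .$$
Also $|\bar u_{\hat\lambda}-f|\le\min(|u_{\hat\lambda}-f|,M)$. Lemma B.2 at scale $t_m$ now gives
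$$\|\bar u_{\hat\lambda}-f\|_2^2\le C_p\big(\sigma^2t_m^{-n-1}+t_m\big)\le C_pt_m .\qquad∎$$

**Proof of (ii).** Choose an open ball $B$ on which $f_0$ is a positive constant and whose closure avoids every $\partial E_i$. Choose a smooth compactly supported field $z$ with $|z|\le1$ that vanishes on $B$ and equals the inner unit normal on each $\partial E_i$. Then $\int z\cdot dDf_0=TV(f_0)$, while $\int z\cdot dDu\le TV(u)-|Du|(B)$ for every $u\in BV$. Integrating by parts and using Lemma B.1 gives
$$TV(u)-TV(f_0)\ge|Du|(B)-C\|u-f_0\|. \tag{A.5}$$

*The perturbation.* Fix a nonzero $\vartheta\in C_0^\infty((0,1)^n)$ and $\eta\in(0,1)$. Choose $\lceil t_m^{1-n}\rceil$ disjoint cubes of side $t_m$ in $B$. Let $\psi$ be the sum of the copies of $\eta\Delta^n\vartheta$ rescaled to these cubes with the same height. Then
$$\int\psi=0,\qquad\|\psi\|_\infty+TV(\psi)\le C\eta,\qquad\|\psi\|_2\asymp\eta t_m^{1/2},\qquad\|\psi\|_{H^{-2n}}\le C\eta t_m^{2n+1/2}.$$
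Interpolation gives $\|\psi\|\le C\eta t_m^{n/2+1}=C\eta\sigma$. For small $\eta$, the densities $f_m=f_0+\psi$ lie in $\mathcal F$, and they converge to $f_0$ in $L^1$.

*The selected parameter is large.* Apply Lemma A.4 with $f=f_m$, $g=f_0$ and a small $t$ independent of $m$. We have $\lambda(t)\le\sigma t^2$ and $\|u-f_0\|\le\|\rho\|+C_p\sigma$. Use first (A.3), (A.5) and Young's inequality, and then (A.4), to obtain
$$\Gamma(\lambda(t))\ge\tfrac12\|\rho\|^2+\lambda(t)|Du|(B)-C_p\sigma^2(t^2+\eta^2)\ge c\sigma^2t-C_p\sigma^2(t^2+\eta^2).$$
Fix $t$ so small that $Ct^n\le p$ and $4C_pt\le c$, and then fix a small $\eta\le t$. Lemma A.3 gives $\hat\lambda\ge c_p\sigma$ and $\|u_{\hat\lambda}-f_0\|\le C_p\sigma$.

*The perturbation is erased.* Comparison with the competitor $f_0$ gives
$$\hat\lambda\big(TV(u_{\hat\lambda})-TV(f_0)\big)\le\|P_m-f_0\|^2\le C_p\sigma^2 .$$
By (A.5), $|Du_{\hat\lambda}|(B)\le C_p\sigma$. Truncation does not increase this variation. By Poincaré's inequality and the bound $0\le\bar u_{\hat\lambda}\le M$, the function $\bar u_{\hat\lambda}$ lies within $C_p\sigma^{1/2}$ of a constant in $L^2(B)$.

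The distance from $f_m$ to the constants in $L^2(B)$ is $\|\psi\|_2\ge c\eta t_m^{1/2}$. Since $\sigma=o(t_m)$, the result follows. ∎

**Proof of (iii).** Here $\lambda=\lambda(t_m)=\sigma^2t_m$. Take $v$ from Lemma A.1 for the pair $(P_m,P)$ and $t=t_m$. Then $TV(v)\le C_p$ and $\|v\|_2^2\le C_pt_m^2$. Comparison with $f+v$ gives $\|\rho\|^2+\lambda TV(u_\lambda)\le C_p\lambda$.

Hence $e=u_\lambda-f-v$ satisfies $\|e\|^2\le C_p\lambda$ and $TV(e)\le C_p$. Since $|\bar u_\lambda-f|\le\min(|e|,M)+|v|$, Lemma B.2 at scale $\lambda^{1/(n+2)}$ gives
$$\|\bar u_\lambda-f\|_2^2\le C_p\big(\lambda^{1/(n+2)}+t_m^2\big)\le C_p\lambda^{1/(n+2)} .\qquad∎$$

### A.4. Proof of Theorem 6.3

For part (i) we may replace $\beta$ by $\min(\beta,\beta_*)$. We therefore assume $\beta\le\beta_*$ until Step 5. Write
$$a=a_\lambda,\quad r=1-a,\quad t=\lambda^{1/\kappa},\quad t_\beta=m^{-1/(2\beta+n)},\quad t_*=t_{\beta_*}.$$
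Note that $\lambda\partial_\lambda a=-ar$ and $2\kappa=2\beta_*+\alpha$. Expanding (6.3) gives
$$V(\lambda)=\int w\Big[a^2\Big(U+\frac{1-U}{m-1}\Big)-2aU+1\Big],\qquad U(\xi)=\frac{\sum_{i\ne j}\cos((x_i-x_j)\cdot\xi)}{m(m-1)}, \tag{A.6}$$
where the final $1$ is omitted if $\alpha\le n$.

**Step 1: deterministic bounds.** Define
$$S=\int wr^2|\hat f|^2,\qquad b=\tfrac12\lambda S'=\int war^2|\hat f|^2,\qquad d=\frac1{m-1}\int wa^2r .$$
By (6.2), we have $wr\le\min(w,\lambda|\xi|^{2q})\le Ct^\alpha$ and $a\le C(1+t|\xi|)^{-\kappa}$. Also $a\asymp r\asymp1$ on $1\le t|\xi|\le2$. These facts give the first of the bounds
$$d\asymp\frac{t^{\alpha-n}}m,\qquad ct^{2\kappa}\le b\le S\le Ct^{2\beta+\alpha}\|f\|_{H^\beta}^2. \tag{A.7}$$
For the upper bound on $S$, use
$$wr^2\le\min\big(w,\lambda^2|\xi|^{4q}/w\big)\le Ct^{2\beta+\alpha}(1+|\xi|)^{2\beta}.$$
For the lower bound on $b$, integrate over $\frac12\le|\xi|\le1$, where $|\hat f|\ge\cos1$, $a\asymp1$ and $r\asymp\lambda$.

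**Step 2: uniform control of the criterion.** Differentiating (A.6) gives $\frac12\lambda V'=b-d+E$, where
$$E=\int war^2\big(U-|\hat f|^2\big)+\frac1{m-1}\int wa^2r\,U .$$
For real even $\omega\in L^1\cap L^2$, the integral $\int\omega U$ is a U-statistic with kernel $\hat\omega(x-y)$ and mean $\int\omega|\hat f|^2$. Hoeffding's variance formula, Plancherel's theorem and $f\le M$ give
$$\operatorname{Var}\int\omega U\le\frac Cm\int\omega^2|\hat f|^2+\frac C{m^2}\int\omega^2. \tag{A.8}$$

The first term of $E$ is centred, with variance at most $C(t^\alpha b/m+t^{2\alpha-n}/m^2)$. The second has mean at most $Ct^\alpha/m$ and variance at most $Ct^{2\alpha-n}/m^2$. Therefore
$$\mathbb EE^2\le Ct^n\,d\,(b+d).$$
The same bound holds for $\lambda E'$, since $\lambda\partial_\lambda$ multiplies both weights by bounded even functions.

On a dyadic interval $J$ of values of $\lambda$, the functions $b$ and $d$ vary by bounded factors, and $\sup_JE^2\le C\int_J(E^2+(\lambda E')^2)\,d\lambda/\lambda$. By (A.7), $d/b\le C(t_*/t)^{2\beta_*+n}$. Summing over the dyadic intervals gives
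$$\mathbb E\sup_{\lambda\le1}\frac{E^2}{(b+d)^2}\le C\sum_{\lambda\text{ dyadic}}t^n\min\big(1,(t_*/t)^{2\beta_*+n}\big)\le Ct_*^n .$$
So, with probability tending to one uniformly in $f$,
$$b-3d\le\lambda V'\le3b-d\qquad\text{for all }\lambda\le1. \tag{A.9}$$

We work on this event and regard $V$ and $S$ as functions of $t$. By (A.7) and (A.9), $V$ decreases for $t\le ct_\beta$ and increases for $t\ge Ct_*$. Thus a minimizer $\hat t$ exists, and $ct_\beta\le\hat t\le Ct_*$.

For $t_1<t_2$, let $I(t_1,t_2)$ be the integral of $d$ against $d\lambda/\lambda$ over the corresponding interval, so that
$$I(t_1,t_2)\asymp\frac1m\int_{t_1}^{t_2}t^{\alpha-n-1}dt .$$
Integrating (A.9) gives
$$\tfrac12\big(S(t_2)-S(t_1)\big)-3I(t_1,t_2)\le V(t_2)-V(t_1)\le\tfrac32S(t_2)-I(t_1,t_2). \tag{A.10}$$

**Step 3: the upper bound.** Put $G=m^{-1}\int_{t_\beta}^{2t_*}t^{\alpha-n-1}dt$. Direct calculation shows that
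$$G\ge ct_\beta^{2\beta+\alpha},\qquad G^{\beta/(2\beta+\alpha)}\asymp\varepsilon_m .$$
Since $V(\hat t)\le V(ct_\beta)$, the bounds (A.7) and (A.10) give $S(\hat t)\le CG$.

The Fourier transform of the error is $a(\hat P_m-\hat f)-r\hat f$. As $w\ge c(1+|\xi|)^{-\alpha}$, Hölder's inequality gives
$$\|r\hat f\|_2^2\le C\,S(\hat t)^{2\beta/(2\beta+\alpha)}\le C\varepsilon_m^2 .$$
The filter $a$ decreases with $t$, and $\mathbb E|\hat P_m-\hat f|^2\le1/m$. Hence, for any deterministic $t_1\le1$,
$$\mathbb E\sup_{t\ge t_1}\|a(\hat P_m-\hat f)\|_2^2\le\frac C{mt_1^n}. \tag{A.11}$$
At $t_1=ct_\beta$ this is at most $Ct_\beta^{2\beta}\le C\varepsilon_m^2$, which proves (i).

**Step 4: the lower bound for $\alpha\ge n$ and $\beta<\beta_*$.** Put $K=G^{-1/(2\beta+\alpha)}$, so that $K^{-\beta}\asymp\varepsilon_m$. Take a point $x_0$ and a nonzero even $\vartheta\in C_0^\infty$ such that $f_0>0$ on the support of $\vartheta(\cdot-x_0)$. Set
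$$f_m=f_0+\psi,\qquad\psi(x)=\eta K^{-\beta}\vartheta(x-x_0)\sin\big(K(x-x_0)_1\big).$$
Then $\int\psi=0$, $\|\psi\|_\infty\to0$ and $\|\psi\|_{H^\beta}\le C\eta$. So $f_m\in\mathcal F_\beta$ for small $\eta$ and large $m$.

The function $\hat\psi$ decays rapidly away from $\pm Ke_1$, and $wr^2\le C(1+|\xi|)^{-\alpha}$. Together with (A.7) for $f_0$ at smoothness $\beta_*$, this shows that for $f_m$,
$$S(t)\le Ct^{2\kappa}+C\eta^2G .$$
We now choose $t_1<t_2$ with $\frac32S(t_2)<I(t_1,t_2)$.

- If $\alpha>n$, then $G\asymp t_*^{2\kappa}$. Take $t_2=\tau t_*$ and $t_1=t_2/2$. Then $I\ge c\tau^{\alpha-n}G$ and $S(t_2)\le C(\tau^{2\kappa}+\eta^2)G$. Since $2\kappa>\alpha-n$, it suffices to fix $\tau$ small and then $\eta$ small.
- If $\alpha=n$, take $t_2=t_*$ and $t_1=(t_\beta t_*)^{1/2}$. Then $I\ge cG$ and $t_2^{2\kappa}=1/m=o(G)$. It suffices to fix $\eta$ small.

By (A.10), $V(t_2)<V(t)$ for every $t\le t_1$, so $\hat t\ge t_1$.

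In both cases $Kt_1\to\infty$. Thus $r\ge\frac12$ on $|\xi|\ge K/2$ at the selected parameter, and $\|r\hat f_m\|_2\ge c\eta K^{-\beta}$. Also $t_1/t_\beta\to\infty$, so the right side of (A.11) is $o(\varepsilon_m^2)$. This proves (ii) in these cases.

**Step 5: the lower bound for $\beta\ge\beta_*$.** Take $f_m=f_0$. Since $\hat t\le Ct_*$, the selected filter satisfies $a\ge c$ on $\Sigma=\{1\le t_*|\xi|\le2\}$. On this set $\hat f_0$ is smaller than every power of $1/m$. Moreover,
$$\int_\Sigma|\hat P_m|^2=\frac{|\Sigma|}m+\frac{m-1}m\int_\Sigma U .$$
The first term has order $t_*^{-n}/m=\varepsilon_m^2$. By (A.8), the second is at most $C_pt_*^{-n/2}/m=o(\varepsilon_m^2)$ in absolute value. Hence $\int_\Sigma|a\hat P_m-\hat f_0|^2\ge c\varepsilon_m^2$, which completes the proof. ∎

## Appendix B. Results on the stability of Radon transforms

The first lemma is a version of the classical Sobolev estimates for Radon transforms [13].

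**Lemma B.1.** *For both transforms, all finite signed measures $\nu$ on $\Omega$, and all $x,y\in\Omega$,*
$$\|\nu\|\asymp\|\nu\|_{H^{-(n+1)/2}},\qquad\|\delta_x-\delta_y\|^2\le C|x-y| .$$
*The weights $w$ of Section 6 satisfy (6.2).*

*Proof.* The Bessel function asymptotics give
$$|\hat1_\Omega(\xi)|^2=c|\xi|^{-n-1}\Big(\cos^2\big(|\xi|-\tfrac{(n+1)\pi}4\big)+O(|\xi|^{-1})\Big).$$
This function is positive at $0$ and has isolated zeros in $|\xi|$. For balls, Plancherel's theorem gives $\|\nu\|^2=\int w|\hat\nu|^2$ with
$$w(\xi)=c\int_{s_0}^{s_1}s^{2n}|\hat1_\Omega(s\xi)|^2ds\asymp(1+|\xi|)^{-n-1}.$$
For the reweighted balls with $0<\alpha<n+1$,
$$w(\xi)=c|\xi|^{-\alpha}\int_0^{|\xi|}s^{\alpha-1}|\hat1_\Omega(se_1)|^2ds\asymp(1+|\xi|)^{-\alpha}.$$

For half spaces, suppose first that $\nu(\Omega)=0$. The function $s\mapsto\nu\{x\cdot\theta\le s\}$ vanishes outside $[-1,1]$ and has Fourier transform $\hat\nu(\tau\theta)/(i\tau)$. Therefore
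$$\|\nu\|^2=c\int|\xi|^{-n-1}|\hat\nu|^2 ,$$
which identifies $w$. Testing $\nu$ against a cutoff times $e^{-ix\cdot\xi}-1$ gives $|\hat\nu(\xi)|\le C|\xi|\,\|\nu\|_{H^{-(n+1)/2}}$ for $|\xi|\le1$. This proves the equivalence for measures of mass zero.

Both norms control $|\nu(\Omega)|$. For the Sobolev norm, test against a cutoff, and for $\|\cdot\|$, add the masses of opposite half spaces. The general case follows on subtracting $\nu(\Omega)\delta_0$.

Finally,
$$\|\delta_x-\delta_y\|^2\le C\int\min\big(4,|\xi|^2|x-y|^2\big)|\xi|^{-n-1}d\xi\le C|x-y| .\qquad∎$$

**Lemma B.2.** *For $e\in BV$ and $0<t\le1$,*
$$\int\min(|e|,M)^2\le C\big(t^{-n-1}\|e\|^2+t\,TV(e)\big).$$

*Proof.* Let $e_t$ be the mollification of $e$ at scale $t$. The left side is at most $2\|e_t\|_2^2+2M\|e-e_t\|_1$. Lemma B.1 gives $\|e_t\|_2^2\le Ct^{-n-1}\|e\|^2$, and $\|e-e_t\|_1\le t\,TV(e)$. ∎

**Lemma B.3.** *For a smooth density $f$ and $h\le1$, the measure $\nu_f=h^n\sum_if(y_i)\delta_{y_i}$ satisfies $\|P-\nu_f\|^2\le Ch^{n+1}$.*

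*Proof.* Poisson summation gives
$$\hat\nu_f(\xi)-\hat f(\xi)=\sum_{j\in\mathbb Z^n\setminus\{0\}}\hat f(\xi+2\pi j/h).$$
Since $\hat f$ decays rapidly, the sum of the absolute values is bounded uniformly in $\xi$ and $h$. By Lemma B.1,
$$\|P-\nu_f\|^2\le C\sum_{j\ne0}\int(1+|\xi|)^{-n-1}|\hat f(\xi+2\pi j/h)|\,d\xi\le C\sum_{j\ne0}|j/h|^{-n-1}\le Ch^{n+1}.\qquad∎$$
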